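\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vol}{\operatorname{vol}}
\title{On gradient flows initialized near non-simple maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be a local maximum of a Morse function, and start the gradient flow at a random point within distance $\delta$ of $p$. Belabbas proved that, generically, two minima attract almost all of these points as $\delta\to0$. We show by non-generic examples how far this is from extending to all Morse functions, even if the fastest direction at $p$ is unique. In every dimension $n\geq3$ there are smooth Morse functions for which the selected minimum has no limiting law: along a sequence of radii, the flow selects arbitrarily many disjoint pairs of minima in any prescribed order. For $n\geq4$ and $k\geq1$ there is a Morse polynomial of degree $12k+6$ on Euclidean $\R^n$ that does select two minima, but for which confidence $1-\varepsilon$ requires $1/\delta$ to be a tower of $k$ exponentials in $c/\varepsilon$. Conversely, under an independence condition on the Hessian eigenvalues alone, the law converges at a power rate and its limit is carried by at most $2^n$ minima. This number is attained.
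\end{abstract}

\section{Introduction}

Small random initialization is meant to make the outcome of a gradient flow insensitive to the details of its starting point. Belabbas~\cite{Bel} gave a justification for initialization near a maximum $p$ of a Morse function. He calls $p$ \emph{simple} if two conditions hold. The first is local: the most negative eigenvalue of the Hessian at $p$ has multiplicity one. The second is global: the two flow lines leaving $p$ along the corresponding eigenspace, the \emph{principal flow lines}, end at minima. He shows that both conditions are generic, and that they force almost all of a small ball around $p$ into the basins of these two minima. The global condition cannot be checked without integrating the flow, and symmetries often violate it. In this paper we ask what is left of the theorem without it.

The closest earlier results suggest that there should still be a limiting law, approached at a power rate. For flows perturbed by small noise, exit along the fastest direction goes back to Kifer~\cite{Kif}, and Bakhtin~\cite{Bak} found limiting laws along chains of saddles under linearizability and non-degeneracy assumptions. In the plane, resonances do not destroy the limit~\cite{AB}, and rare transitions along chains of linearizable saddles have probabilities that decay like a power or faster~\cite{BCP}. For deterministic flows, Nicolaescu~\cite{Nic} proved that an analytic Morse function has a tame flow for a dense set of analytic metrics, which rules out oscillation for those metrics. Baryshnikov~\cite{Bar} explains the theorem of~\cite{Bel} through strong unstable manifolds, and B\'egout, Bolte, Mariotti and Silva~\cite{BBMS} study the related alignment of trajectories near generic minima. We show that, in higher dimensions, both the limit and the power rate can fail, and we give a spectral condition that restores them.

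\subsection{Statement of the main results}

Let $F$ be a smooth Morse function on a closed Riemannian manifold, or a coercive one on Euclidean $\R^n$. Maxima and minima are always local. The \textbf{rates} at a critical point are the eigenvalues of the linearization of $-\nabla F$ there. A maximum has a \textbf{dominant rate} if its largest rate has multiplicity one; this is the local condition above. We write $W^s(m)$ for the basin of a minimum $m$ under $\dot x=-\nabla F(x)$. Given a maximum $p$ and a set $A$ of minima, let
\[
\pi_\delta(A):=\frac{\vol\big(B_\delta(p)\cap\bigcup_{m\in A}W^s(m)\big)}{\vol B_\delta(p)},
\]
where balls and volumes are those of the metric. At a simple maximum, the proof in~\cite{Bel} gives $\pi_\delta(\{m_+,m_-\})=1-O(\delta^c)$ for some minima $m_\pm$ and some $c>0$.

Our first example shows that in general $\pi_\delta$ has no limit.

\begin{theorem}\label{th:osc}
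Let $n\geq3$ and $N\geq2$, and let $(\sigma_l)_{l\geq1}$ be any sequence in $\{1,\dots,N\}$. There exist a coercive $C^\infty$ Morse function on Euclidean $\R^n$, a maximum $p$ with a dominant rate, and disjoint pairs of minima $A_1,\dots,A_N$ such that
\[
\lim_{l\to\infty}\pi_{\delta_l}(A_{\sigma_l})=1,\qquad\text{where }\delta_l:=\exp(-\exp(2e^l)).
\]
\end{theorem}

The second example is a polynomial for which two minima are selected, but extremely slowly. We write $\log_k$ and $\exp_k$ for the $k$-fold iterates of $\log$ and $\exp$.

\begin{theorem}\label{th:tower}
Let $n\geq4$ and $k\geq1$. There exist a coercive Morse polynomial of degree $12k+6$ on Euclidean $\R^n$, a maximum $p$ with a dominant rate, four distinct minima $m_\pm,m'_\pm$ and constants $c,C>0$ such that, for all small $\delta$,
\[
\frac{c}{\log_k(1/\delta)}\leq\pi_\delta(\{m'_+,m'_-\})\leq1-\pi_\delta(\{m_+,m_-\})\leq\frac{C}{\log_k(1/\delta)}.
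\]
In particular, for small $\varepsilon$, every $\delta\leq1$ with $\pi_\delta(\{m_+,m_-\})\geq1-\varepsilon$ satisfies $\delta\leq1/\exp_k(c/\varepsilon)$.
\end{theorem}

Both phenomena require arithmetic relations between rates. In the next statement, a saddle is a critical point that is neither a maximum nor a minimum, and nothing is assumed about where flow lines end.

\begin{theorem}\label{th:orth}
Let $F$ be a smooth Morse function on a closed Riemannian manifold of dimension $n\geq2$, and let $p$ be a maximum. Assume that
\begin{enumerate}
\item at each saddle, the $n$ rates are linearly independent over $\Q$;
\item the $n$ rates at $p$ are linearly independent over the field $K\subset\R$ generated by the rates at all the saddles.
\end{enumerate}
Then there exist $c>0$ and minima $m_\sigma$, $\sigma\in\{\pm1\}^n$, not necessarily distinct, such that for every minimum $m$
\[
\pi_\delta(\{m\})=2^{-n}\,\#\{\sigma\mid m_\sigma=m\}+O(\delta^c).
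\]
For every $n\geq 2$ there is an example satisfying these assumptions in which the $2^n$ minima $m_\sigma$ are distinct.
\end{theorem}

Some comments are in order. The examples in Theorems~\ref{th:osc} and~\ref{th:tower} are not generic, as they cannot be by~\cite{Bel}. Only a bounded part of $\R^n$ matters in them, so they can be transplanted to a smooth pair $(F,g)$ on any closed $n$-manifold. The assumptions of Theorem~\ref{th:orth} hold whenever the rates involved are algebraically independent, hence for Lebesgue almost every list of rates.

The bound $n\geq3$ in Theorem~\ref{th:osc} is optimal. On a surface, the basins near $p$ are separated by finitely many flow lines, the stable separatrices of the saddles. Each has a limiting direction at $p$, because the flow near a source is $C^1$-conjugate to its linearization~\cite{Har}. Hence $\pi_\delta$ converges.

\subsection{Overview of the proofs}

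The examples rest on the classical $2:1$ resonance of Poincar\'e and Dulac~\cite{Arn},
\[
\dot v=2v+|y|^2,\qquad\dot y=y.
\]
Here $v/|y|^2$ grows linearly in time. A trajectory starting with $|y|=\rho$ and $v=O(\rho^2)$ therefore reaches $v=1$ with $|y|^2$ of order $1/\log(1/\rho)$, and with the direction of $y$ unchanged. We build a planar polynomial whose principal flow lines run through a chain of $k$ saddles, and we attach variables $y$ so as to place this resonance at saddles of our choice.

For Theorem~\ref{th:osc}, one resonance suffices. After it, one transverse coordinate is a power of $\delta$, while $|y|$ is a negative power of $\log(1/\delta)$. A perturbation that is flat in $y$ can then read off the scale $\delta$ and redirect almost the whole ball. For Theorem~\ref{th:tower}, we use $k$ resonances to produce $k$ logarithms, and a final saddle converts the size of $y$ into a probability. For Theorem~\ref{th:orth}, we expand trajectories in generalized power series and use a volume estimate to show that the relevant series do not all vanish.

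\subsection{Terminology and conventions}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $F$ and on fixed neighborhoods, but not on $\delta$ or on the trajectory. We write $a\asymp b$ if $c\leq a/b\leq C$ or $a=b=0$. We identify $\R^2$ with $\C$, and $e_1,e_2,\dots$ is the standard basis of $\R^d$. Basins of minima are open, a fact we use without further mention.

\section{Preliminaries}

We use two known results. The first is a standard consequence of transversality~\cite{Hir}: a smooth function on $\R^n$ whose critical points in a compact set are non-degenerate agrees, near that set, with a coercive Morse function. The second is Sternberg's theorem~\cite{Ste}: a $C^\infty$ vector field is $C^\infty$-conjugate to its linearization near a zero whose eigenvalues $\beta_i$ satisfy no relation $\beta_i=\sum_jk_j\beta_j$ with integers $k_j\geq0$ and $\sum_jk_j\geq2$. This applies when the $\beta_i$ are linearly independent over $\Q$.

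At resonant points, the following form of \L ojasiewicz's length estimate replaces linearization.

\begin{lemma}\label{lem:int}
A non-degenerate critical point $q$ of $F$ has a neighborhood $U$ such that $\int|x(t)-q|\,dt\leq C$ along every piece of trajectory contained in $U$. Consequently, if $\dot\zeta=(\lambda+O(|x-q|))\zeta$ along such a piece, then $\zeta(t)\asymp\zeta(0)e^{\lambda t}$.
\end{lemma}

\begin{proof}
Assume $F(q)=0$. Near $q$, both $|x-q|$ and $|F|^{1/2}$ are at most $C|\nabla F|$. Since $\dot F=-|\nabla F|^2$, we get $|x-q|\leq C|F|^{-1/2}|\dot F|$ wherever $F\neq0$. The right side has a bounded integral because $F$ is bounded and strictly monotone along a non-constant trajectory.
\end{proof}

\section{Proofs of the main results}

\subsection{A polygon of saddle connections}

Fix $k\geq1$. For $\zeta\in\C$, write $X=\operatorname{Re}\zeta$ and $R=|\zeta|^2-1$, and set
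\[
\Psi(\zeta):=X\Big(1-\frac R2+\frac{R^2}3\Big)+R^3,\qquad
P(w):=\frac{(2k+1)w+w^{2k+1}}{2k},\qquad f:=\Psi\circ P.
\]
Then $f$ is a real polynomial of degree $12k+6$ on $\R^2$, with $f(\bar w)=f(w)$ and $f(w)\geq c|w|^{12k+6}-C$. Let $q_j:=e^{i\pi(2j-1)/(2k)}$ for $1\leq j\leq k$.

\begin{lemma}\label{lem:poly}
The function $f$ is Morse, and its gradient flow has the following properties.
\begin{enumerate}
\item There is a real maximum $q_0$, with rates $\lambda_0$ and $\lambda_0/3$. The point $q_{k+1}:=-q_0$ is a minimum. For $1\leq j\leq k$, the point $q_j$ is a saddle with rates $\pm\lambda_j$, where $\lambda_j>0$.
\item For $0\leq j\leq k$ there is a flow line $\gamma_j$ from $q_j$ to $q_{j+1}$. The principal flow lines at $q_0$ are $\gamma_0$ and its complex conjugate.
\item The $\gamma_j$ and their conjugates are the sides of a Jordan domain $D$. Near each saddle $q_j$, the domain $D$ is one of the four quadrants cut out by the separatrices.
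\item For $1\leq j\leq k$, the unstable separatrix of $q_j$ other than $\gamma_j$ ends at a minimum $o_j$. The $2k$ points $o_j,\bar o_j$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
In polar coordinates, $\Psi=h(r)\cos\theta+R^3$, where $h(r)=r(1-R/2+R^2/3)$ is positive for $r>0$ and $h'(r)=-R/6+5R^2/3$. The origin is not critical. Hence the critical points of $\Psi$ are real, and at each of them the Hessian is diagonal with a non-zero angular entry. On the real axis,
\[
\partial_X\Psi=\tfrac16(X^2-1)\big[(X^2-1)(36X+10)-1\big].
\]
The cubic in brackets equals $-1,5,-1$ at $X=-1,-\frac12,1$ and tends to $+\infty$. It thus has three simple roots, none equal to $\pm1$, and $\Psi$ is Morse. Since $h(1)=1$, $h'(1)=0$ and $h''(1)=-1/3$, the unit circle is invariant, with flow $\dot\theta=\sin\theta$. The point $1$ is a maximum with tangential rate $1$ and radial rate $1/3$, and $-1$ is a minimum.

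The critical points of $P$ are the roots $q$ of $q^{2k}=-1$, that is, the $q_j$ and $\bar q_j$ with $1\le j\le k$. They are simple and satisfy $P(q)=q$. As $\nabla\Psi(q)\neq0$, we have $f(w)=f(q)+\operatorname{Re}(b(w-q)^2)+O(|w-q|^3)$ with $b\neq0$. So $q$ is a non-degenerate saddle with opposite rates. Elsewhere $P$ is conformal, and it carries the gradient flow of $f$ to that of $\Psi$ up to the time change $|P'|^2$. In particular $f$ is Morse.

No critical value of $P$ lies in the open unit disc. Hence $P$ maps each component of $\{|P|<1\}$ bijectively onto the disc, and each component contains exactly one zero of $P$. The inverse branches are algebraic, so they extend continuously to the closed disc. The extensions are injective, and two of them differ at every regular value of $P$.

Near a critical point $q$, the set $\{|P|=1\}$ consists of the four separatrices, and $\{|P|<1\}$ consists of two opposite quadrants. The identity
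\[
P(tq)=q\,\frac{(2k+1)t-t^{2k+1}}{2k}
\]
shows that one quadrant belongs to the component $D$ containing $0$, and the other to the component $D_q$ containing the zero $(2k+1)^{1/(2k)}q$. These $2k+1$ components are distinct. Thus $\partial D$ contains all the critical points of $P$, while $\partial D_q$ contains only $q$.

Lifting the unit circle to $\partial D$ proves items 1--3. Here $q_0$ is the lift of $1$; it is real, and $-q_0$ is the lift of $-1$, because $P$ is real and odd. The lift to $\partial D_q$ of the arc from $q$ to $-1$ meets no further critical point of $P$. It is therefore a single flow line, which ends at the preimage of $-1$ in $\partial D_q$. This proves item 4.
\end{proof}

We fix coordinates $(s,v)$ centered at each of $q_0,\dots,q_k$, in which both axes are invariant under the flow of $f$. At $q_0$, we take $s=\arg P$ and $v=\log|P|$. At a saddle $q_j$, we take $\gamma_{j-1}$ as the positive $s$-axis and $\gamma_j$ as the positive $v$-axis, so that $D=\{s>0,v>0\}$ locally. We use the reflected coordinates at $\bar q_j$. Everything said about $q_j$ in the next subsection applies to $\bar q_j$ as well.

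\subsection{Passing the maximum and a resonant saddle}

Let $d:=n-2$. On $\R^2\times\R^d$, consider functions of the form
\begin{equation}\label{eq:F}
F(w,y)=f(w)-\frac12\sum_{i=1}^da_i(w)y_i^2+Q(y),
\end{equation}
where the $a_i$ are smooth and $Q$ is a quadratic form, possibly zero, in $y_1^2,\dots,y_d^2$. Put $\rho:=|y|$ and $u:=y/\rho$. The gradient flow is
\begin{equation}\label{eq:flow}
\dot w=-\nabla f(w)+\frac{\rho^2}2\sum_iu_i^2\,\nabla a_i(w),\qquad
\dot y_i=\big(a_i(w)+O(\rho^2)\big)y_i.
\end{equation}
We always assume that
\begin{equation}\label{eq:max}
a_i(q_0)=3\lambda_0/4\quad\text{for all }i.
\end{equation}
Then $p:=(q_0,0)$ is a maximum with dominant rate $\lambda_0$. We call a saddle $q_j$ \textbf{tuned} if
\[
a_i(q_j)=\lambda_j/2\quad\text{and}\quad dv(\nabla a_i)(q_j)>0\quad\text{for all }i.
\]
The \textbf{box} at $q_j$ is the set $\{|s|\leq2r,\ |v|\leq r,\ \rho\leq r\}$, where $r>0$ is from now on a fixed, sufficiently small number. Finally, let
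\[
G_\delta:=\{x\in B_\delta(p)\mid |s|\geq\delta^{21/20},\ \rho\geq\delta^{21/20}\}.
\]
The complement of $G_\delta$ in $B_\delta(p)$ has relative volume $O(\delta^{1/20})$.

\begin{lemma}\label{lem:max}
For small $\delta$, a trajectory starting in $G_\delta$ stays in the box at $q_0$, with $\rho$ increasing, until a time $T$ at which
\[
|s|=r,\qquad|v|\leq C\rho^2,\qquad\delta^{21/20}\leq\rho\leq C\delta^{1/16},\qquad u_i(T)\asymp u_i(0).
\]
\end{lemma}

\begin{proof}
Rescale time so that $\lambda_0=1$. Since the axes are invariant for $f$, in the box we have
\[
\dot s=(1+O(|x-p|))s+O(\rho^2),\qquad\dot v=(\tfrac13+O(|x-p|))v+O(\rho^2).
\]
Lemma~\ref{lem:int} and variation of constants give $y_i(t)\asymp y_i(0)e^{3t/4}$ and
\[
s(t)\asymp e^t\big(s(0)+O(\delta^2e^{t/2})\big),\qquad|v(t)|\leq C\big(\delta e^{t/3}+\rho(t)^2\big).
\]
For $t\leq t_*:=\frac54\log(1/\delta)$ we have $\delta^2e^{t/2}\leq\delta^{11/8}=o(|s(0)|)$. In this range, therefore, $s(t)\asymp s(0)e^t$, $\rho\leq C\delta^{1/16}$ and $v=o(1)$. As $|s(0)|e^{t_*}\to\infty$, the trajectory reaches $|s|=r$ at a time $T<t_*$, and $e^T\geq c/\delta$. Finally,
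\[
\frac{\delta e^{T/3}}{\rho(T)^2}\leq\frac{C\delta e^{-7T/6}}{\rho(0)^2}\leq C\delta^{13/6-21/10}=C\delta^{1/15},
\]
which gives the bound on $v(T)$.
\end{proof}

\begin{lemma}\label{lem:sad}
Let $q_j$ be tuned and fix $C_0$. A trajectory starting in the box at $q_j$ with $|s|\leq r$, $|v|\leq C_0\rho^2$ and $\rho=\rho_0>0$ small stays in the box, with $\rho$ increasing, until a time $T\asymp\log(1/\rho_0)$ at which
\[
v=r,\qquad|s|\leq C\rho^2,\qquad\rho^2\asymp\frac1{\log(1/\rho_0)},\qquad u_i(T)\asymp u_i(0).
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_j$. In the box, $\rho$ increases and $y_i(t)\asymp y_i(0)e^{\lambda t/2}$ by Lemma~\ref{lem:int}. So the exit time $T$ is finite, and $u_i(T)\asymp u_i(0)$. By~\eqref{eq:flow},
\[
\dot v=A(w)v+\kappa(t)\rho^2,\qquad A(q_j)=\lambda,\qquad c\leq\kappa(t)\leq C.
\]
The ratio $I:=v/\rho^2$ satisfies $\dot I=(A-2\dot\rho/\rho)I+\kappa$, and $\int|A-2\dot\rho/\rho|\,dt\leq C$ by Lemma~\ref{lem:int}. Since $|I(0)|\leq C_0$, there is a constant $t_0$ such that $|I|\leq C$ for $t\leq t_0$ and $I\asymp t$ for $t_0\leq t\leq T$.

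For $t\geq t_0$ we thus have $v>0$ and $\rho^2\leq C/t$. Together with $\rho\leq C\rho_0e^{\lambda t/2}$, this shows that $\rho\to0$ uniformly on $[0,T]$ as $\rho_0\to0$. Next, $\frac{d}{dt}|s|\leq-c|s|+C\rho^2$ and the monotonicity of $\rho$ give
\[
|s(t)|\leq re^{-ct}+C\rho(t)^2<2r.
\]
The trajectory must therefore exit through $v=r$, at a time $T>t_0$. Then $1\asymp T\rho(T)^2\asymp Te^{\lambda T}\rho_0^2$. It follows that $T\asymp\log(1/\rho_0)$ and $\rho(T)^2\asymp1/T$. The bound on $s(T)$ follows from $e^{-cT}\leq C/T$.
\end{proof}

These lemmas can be chained. Over a bounded time, \eqref{eq:flow} and Gronwall's inequality show that each $y_i$ changes by a bounded factor, and that a $w$-component starting within $O(\rho^2)$ of a trajectory of $f$ stays within $O(\rho^2)$ of it. Hence a trajectory that leaves $q_j$ along $\gamma_j$ as in either lemma is, a fixed time later, in the box at $q_{j+1}$ with $(s,v)=(r/2,0)+O(\rho^2)$, provided $j<k$. This is the hypothesis of Lemma~\ref{lem:sad}.

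\subsection{Oscillating selection}

\begin{proof}[Proof of Theorem~\ref{th:osc}]
\emph{The function.} Take $k=2N$, $Q=0$ and $a_1=\dots=a_d=a$ in~\eqref{eq:F}, and call the result $F_0$. We choose $a$ smooth, invariant under conjugation, satisfying~\eqref{eq:max}, and such that:
\begin{enumerate}
\item near $q_1$, $a(w)=\lambda_1/2+\tau(w)$, where $\tau(w)$ is the signed arc length from $q_1$ to the point nearest to $w$ on the unstable curve of $q_1$, counted positively along $\gamma_1$;
\item near $q_j$, for $2\leq j\leq k$, $a$ is the constant $(-1)^{j+1}\lambda_j/2$;
\item near $\gamma_j$, for $1\leq j<k$, $a$ is constant along the normals to $\gamma_j$;
\item $a<0$ at all critical points of $f$ other than $q_0,\dots,q_k$ and their conjugates.
\end{enumerate}
To obtain $a$, interpolate along each $\gamma_j$, extend along the normals, and use cutoff functions. The saddle $q_1$ is tuned. For $1\leq j<k$, the field $\nabla a$ is tangent to $\gamma_j$, so $\nabla F_0$ is tangent to $\gamma_j\times\R^d$. Likewise, $\nabla F_0$ is tangent to $\{s=0\}$ in the box at $q_1$.

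Let $\nu(w)$ be the signed distance to $\partial D$, positive in $D$. For $1\leq j\leq N$, choose a small disc $U_j$ centered at a point of $\gamma_{2j-1}$, away from the boxes and from the other sides of $D$. Let $\chi_j\geq0$ be smooth, supported in $U_j$ and positive at its center. Let $\vartheta:\R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Define
\[
h_j(\rho):=e^{-1/\rho}\sum_{l:\ \sigma_l=j}\vartheta\big(\log\log(1/\rho)-l\big)\qquad\text{for }0<\rho<1/e,
\]
and $h_j:=0$ otherwise. Each derivative of the sum is bounded by a constant times a power of $1/\rho$. So $h_j(|y|)$ is smooth and vanishes to infinite order at $y=0$. Set
\[
F(w,y):=F_0(w,y)+\sum_{j=1}^N\big(\chi_j(w)+\chi_j(\bar w)\big)\,\nu(w)\,h_j(|y|).
\]
On the plane $y=0$, the flow of $F$ is that of $f$, and the critical points of $F$ are non-degenerate. The sets
\[
A_j:=\{(o_{2j},0),(\bar o_{2j},0)\},\qquad1\leq j\leq N,
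\]
are disjoint pairs of minima. Take a closed disc in this plane containing $D$ and the separatrices of Lemma~\ref{lem:poly}. We modify $F$ outside a neighborhood of that disc in $\R^n$ to make it coercive and Morse. The pieces of trajectory followed below converge uniformly to the disc as $\delta\to0$, so the modification does not affect them.

Let $\delta=\delta_l$ and $L:=\log(1/\delta)=\exp(2e^l)$. If $\rho\asymp L^{-1/2}$, then $\log\log(1/\rho)=l+o(1)$. For large $l$, therefore,
\begin{equation}\label{eq:h}
h_{\sigma_l}(\rho)\geq e^{-C\sqrt L},\qquad\text{and }h_j\text{ vanishes near }\rho\text{ for }j\neq\sigma_l.
\end{equation}
It suffices to show that every trajectory starting in $G_\delta$ converges to $A_{\sigma_l}$. By symmetry, we may assume that it leaves $p$ along $\gamma_0$.

\emph{The flow of $F_0$.} By Lemmas~\ref{lem:max} and~\ref{lem:sad}, the trajectory spends a time $\asymp L$ in the box at $q_1$ and leaves it with $\rho\asymp L^{-1/2}$. It enters this box with $s>0$, and the invariance of $\{s=0\}$ gives $-C\leq\dot s/s\leq-c$ there. So the exit value $\epsilon$ of $s$ satisfies
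\begin{equation}\label{eq:eps}
0<\epsilon\leq e^{-cL}.
\end{equation}
We claim that, while it travels along $\gamma_j$ from one box to the next, $1\leq j<k$, the trajectory of $F_0$ satisfies
\begin{equation}\label{eq:claim}
\nu\asymp\epsilon,\qquad
\rho\asymp\begin{cases}L^{-1/2}&\text{if $j$ is odd},\\ \epsilon^{1/2}L^{-1/2}&\text{if $j$ is even}.\end{cases}
\end{equation}
The travel between boxes takes a bounded time, during which $\dot\nu=O(|\nu|)$ and $\dot\rho=O(\rho)$. So it preserves~\eqref{eq:claim}. In the box at $q_j$, $j\geq2$, the function $a$ is constant and $w$ follows the flow of $f$. The trajectory enters with $s\asymp1$ and $v\asymp\epsilon$. By Lemma~\ref{lem:int}, it reaches $v=r$ after a time $T$ with $e^{-\lambda_jT}\asymp\epsilon$, and then $s\asymp\epsilon$. Meanwhile $\rho$ is multiplied by $e^{a(q_j)T}$, which is $\asymp\epsilon^{1/2}$ for even $j$ and $\asymp\epsilon^{-1/2}$ for odd $j$. The claim follows by induction.

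\emph{The flow of $F$.} Let $j=\sigma_l$. By~\eqref{eq:h} and~\eqref{eq:claim}, the trajectories of $F$ and $F_0$ coincide until they reach $U_j$. As $\rho$ is small, the crossing of $U_j$ takes a bounded time and stays $o(1)$-close to $\gamma_{2j-1}$. During the crossing, $\dot\rho=O(\rho)$ and
\[
\dot\nu=b(t)\nu-\chi_j(w)h_j(\rho),\qquad|b(t)|\leq C.
\]
By~\eqref{eq:h} and~\eqref{eq:eps}, after the crossing
\[
\nu\leq Ce^{-cL}-ce^{-C\sqrt L}<0.
\]
Thus the trajectory enters the box at $q_{2j}$ with $v<0$ and $v=o(1)$. In that box $\rho$ decreases and $w$ follows the flow of $f$. The exit point therefore tends to $(s,v,y)=(0,-r,0)$ as $l\to\infty$, uniformly in the initial point. By Lemma~\ref{lem:poly}, this point lies in the basin of $(o_{2j},0)$. Hence $\pi_{\delta_l}(A_{\sigma_l})=1-O(\delta_l^{1/20})$.
\end{proof}

\subsection{The tower lower bound}\label{sec:tower}

\begin{proof}[Proof of Theorem~\ref{th:tower}]
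\emph{The polynomial.} Now $d\geq2$. Write $o:=q_{k+1}$ and $(b_1,\dots,b_d):=(3,1,-1,\dots,-1)$. By Lemma~\ref{lem:interp} in the Appendix, there are polynomials $a_i^0$ of degree at most $4k+4$ such that:
\begin{enumerate}
\item all $2k$ saddles $q_j,\bar q_j$ are tuned;
\item $a_i^0(q_0)=3\lambda_0/4$ and $\nabla a_i^0(q_0)=(1,0)$;
\item $a_i^0(w)=b_i+O(|w-o|^3)$.
\end{enumerate}
Let $\Omega(w):=|w^{2k}+1|^2\,|w^2-q_0^2|^2$, which vanishes to second order at these $2k+2$ points and nowhere else. Define $F$ by~\eqref{eq:F} with
\[
a_i:=a_i^0+\Omega\,\ell_i,\qquad Q(y):=\frac14\sum_iy_i^4+2y_1^2y_2^2,
\]
where the $\ell_i$ are small affine functions on $\R^2$. The $a_i$ have the same values and gradients as the $a_i^0$ at the zeros of $\Omega$, and $F$ has degree $12k+6$. By Lemma~\ref{lem:morse}, the $\ell_i$ can be chosen so that $F$ is coercive and Morse, with minima at
\[
m_\pm:=(o,\pm\sqrt3\,e_1),\qquad m'_\pm:=(o,\pm e_2).
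\]
The lines $\{o\}\times\R e_1$ and $\{o\}\times\R e_2$ are invariant, with flows $\dot y_1=y_1(3-y_1^2)$ and $\dot y_2=y_2(1-y_2^2)$. Hence
\begin{equation}\label{eq:bas}
(o,\pm re_1)\in W^s(m_\pm),\qquad(o,\pm re_2)\in W^s(m'_\pm).
\end{equation}

\emph{The chain of saddles.} Start in $G_\delta$, and let $u^0$ be the initial value of $u$. We discard the null set where $u_1^0u_2^0=0$. After Lemma~\ref{lem:max}, we have $\log(1/\rho)\asymp\log(1/\delta)$. The trajectory then passes $k$ tuned saddles, on one half of $\partial D$ or the other. By Lemma~\ref{lem:sad} and induction, $\rho^{-2}\asymp\log_j(1/\delta)$ after the $j$th of them. A fixed time after the last one, the trajectory is in the interior of
\[
V:=\{|w-o|\leq r,\ |y_i|\leq r\text{ for all }i\},
\]
with $u_i\asymp u_i^0$ and $\rho^{-2}\asymp\Lambda:=\log_k(1/\delta)$. At this moment,
\begin{equation}\label{eq:xi}
\xi:=\frac{|y_1|}{|y_2|^3}\asymp\Lambda\,\frac{|u_1^0|}{|u_2^0|^3}.
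\end{equation}

\emph{The last saddle.} In $V$, Lemma~\ref{lem:int} gives $y_i(t)\asymp y_i(0)e^{b_it}$. Since $b_1=3b_2$, the estimate~\eqref{eq:xi} persists until the trajectory leaves $V$. The quantities $|y_i|$, $i\geq3$, decrease, and $|w-o|$ decays exponentially because $\nabla a_i(o)=0$. The time spent in $V$ tends to infinity as $\delta\to0$. So the exit point satisfies
\[
\max(|y_1|,|y_2|)=r,\qquad w\to o,\qquad y_i\to0\quad(i\geq3).
\]
If $\xi$ exceeds a large constant, the exit point is close to $(o,\pm re_1)$. If $\xi$ is below a small constant, it is close to $(o,\pm re_2)$. By~\eqref{eq:bas} and~\eqref{eq:xi}, for small $\delta$ the trajectory converges
\begin{align*}
&\text{to $m_+$ or $m_-$}&&\text{if }|u_1^0|\geq C/\Lambda,\\
&\text{to $m'_+$ or $m'_-$}&&\text{if }|u_1^0|\leq c/\Lambda\text{ and }|u_2^0|\geq1/2.
\end{align*}
For a uniform point of $B_\delta(p)$, the vector $u^0$ is uniform on the unit sphere of $\R^d$. The first condition therefore fails with probability $O(1/\Lambda)$, and the second holds with probability at least $c/\Lambda$. The complement of $G_\delta$ contributes $O(\delta^{1/20})=o(1/\Lambda)$. This proves the inequalities for all $\delta$ up to some $\delta_0$.

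For $\delta_0\leq\delta\leq1$, we have $\pi_\delta(\{m'_+,m'_-\})\geq\delta_0^n\,\pi_{\delta_0}(\{m'_+,m'_-\})>0$. So for small $\varepsilon$, confidence $1-\varepsilon$ forces $\delta<\delta_0$, and then $\log_k(1/\delta)\geq c/\varepsilon$.
\end{proof}

\subsection{Independent rates}

Expanding transition maps in generalized power series is a classical method going back to Dulac; see~\cite{KRS} for non-resonant planar saddles. Here the second assumption of Theorem~\ref{th:orth} gives each non-zero series a single leading monomial, and a volume estimate takes the place of analyticity.

\begin{proof}[Proof of Theorem~\ref{th:orth}]
By Sternberg's theorem, the flow is linear and diagonal in smooth coordinates at $p$ and at each saddle. At $p$, write it as $\dot z_i=\mu_iz_i$ with $\mu_1>\dots>\mu_n>0$, in coordinates that are orthonormal at $p$. Fix $\sigma\in\{\pm1\}^n$. For $0<\eta<1$, let
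\[
G(\delta,\eta):=\{z\in B_\delta(p)\mid\sigma_iz_i\geq\delta^{1+\eta}\text{ for all }i\}.
\]
This set has relative volume $2^{-n}+O(\delta^\eta)$, and it shrinks as $\eta$ decreases. It suffices to find $\eta$ and a minimum $m_\sigma$ such that $G(\delta,\eta)\subset W^s(m_\sigma)$ for all small $\delta$.

\emph{Expansions.} We consider functions of $z$ that are defined on $G(\delta,\eta)$ for some $\eta$ and all small $\delta$. Write $\phi=O^*(\delta^N)$ if there are $\eta$ and $C$ such that $|\phi|\leq C\delta^N$ on $G(\delta,\eta)$ for all small $\delta$. For $2\leq i\leq n$, put
\[
t_i:=|z_i|\,|z_1|^{-\mu_i/\mu_1},\qquad\omega_i:=1-\mu_i/\mu_1>0.
\]
A \emph{monomial} is a product $t^\alpha=\prod_it_i^{\alpha_i}$ with $\alpha\in K^{n-1}$, and its \emph{weight} is $\alpha\cdot\omega$. By the second assumption, distinct monomials have distinct weights. On $G(\delta,\eta)$, for small $\delta$, we have $\log t^\alpha/\log\delta=\alpha\cdot\omega+O(\eta)$.

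Call $\phi$ \emph{expandable} if, for every $N$, it differs from a finite real linear combination of monomials by $O^*(\delta^N)$. Call an expandable function \emph{small} if it is $O^*(\delta^c)$ for some $c>0$, and \emph{flat} if it is $O^*(\delta^N)$ for all $N$. Expandable functions form an algebra. By Taylor's formula, a smooth function of small functions is a constant plus a small function.

If $\phi$ is expandable and not flat, choose $N$ such that $\phi$ is not $O^*(\delta^N)$. An approximation of order $N+1$ then contains a monomial of weight at most $N$. Factoring out its monomial of least weight gives
\begin{equation}\label{eq:lead}
\phi=b\,t^\alpha(1+\text{small}),\qquad b\neq0.
\end{equation}
We call $\alpha\cdot\omega$ the weight of $\phi$. It is positive exactly when $\phi$ is small. If it is zero, then $\alpha=0$ and $\phi$ is a constant plus a small function. By~\eqref{eq:lead}, $|\phi|^\beta$ is expandable for every $\beta\in K$.

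\emph{Following the flow.} Say that a non-critical point $x_*$ is \emph{reached} if there is a time $\tau(z)$, with $0\leq\tau\leq C\log(1/\delta)$ on $G(\delta,\eta)$ for some $\eta$, at which the trajectory of $z$ is at $x_*+\text{small}$ in a chart around $x_*$. This does not depend on the chart. Every point on the forward orbit of a reached point is reached. At time $\mu_1^{-1}\log(r/|z_1|)$, the trajectory has coordinates $\sigma_1r$ and $\sigma_ir^{\mu_i/\mu_1}t_i$. So the point $(\sigma_1r,0,\dots,0)$ is reached for small $r>0$.

Let $x_*$ be reached, and let $q$ be the limit of its forward orbit. If $q$ is a minimum, we are done, with $m_\sigma=q$. Otherwise $q$ is a saddle, and we will show that a non-critical point of its unstable manifold is reached. The orbit of that point converges to a critical point lower than $q$, so finitely many repetitions lead to a minimum.

Moving $x_*$ forward, assume that it lies in an open coordinate cube centered at $q$ in which $\dot x_j=\beta_jx_j$. Denote by $x_j$ the coordinates of the trajectory at time $\tau$. The unstable ones, for which $\beta_j>0$, are small functions of $z$.

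We claim that the unstable coordinates are not all flat. Suppose they are, and fix $C_1$ with $\tau\leq T_\delta:=C_1\log(1/\delta)$. For each large $N$ there is then an $\eta$ such that the time-$T_\delta$ image of $G(\delta,\eta)$ lies in the cube, with unstable coordinates $O(\delta^{N-C_1\max_j\beta_j})$. The volume of the image obeys the same bound. On the other hand, if $C_2$ bounds the absolute value of the divergence of $\nabla F$, this volume is at least
\[
e^{-C_2T_\delta}\vol G(\delta,\eta)\geq c\,\delta^{n+C_1C_2}.
\]
Since $C_1$ and $C_2$ do not depend on $N$, this is a contradiction for large $N$.

Among the unstable coordinates that are not flat, choose $x_i$ with the least ratio of its weight to $\beta_i$. For a small constant $r'>0$, flow for the additional time $\beta_i^{-1}\log(r'/|x_i|)$, which lies between $0$ and $C\log(1/\delta)$ by~\eqref{eq:lead}. The linear flow gives the coordinates
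\[
x_j'=x_j\,(r'/|x_i|)^{\beta_j/\beta_i},
\]
which are expandable because $\beta_j/\beta_i\in K$. The stable ones are small, and flat ones remain flat. The others have non-negative weight by the choice of $i$, so each is a constant plus a small function. These constants tend to zero with $r'$, and $x_i'=\pm r'$ with a fixed sign. For small $r'$, the endpoint is thus in the cube. So is the whole piece of trajectory, since each coordinate is monotone in time. We have reached a non-critical point of the unstable manifold of $q$, as required.

\emph{Sharpness.} On $(\R/2\pi\mathbb Z)^n$, take $F=\sum_i\cos2x_i$, $p=0$ and the metric $\sum_ig_i(x)\,dx_i^2$, with smooth $g_i>0$. The flow is $\dot x_i=2\sin(2x_i)/g_i(x)$. So the points near $0$ with signs $\sigma$ converge to $\frac\pi2\sigma$, and these $2^n$ minima are distinct. The rates at a critical point $q$ are $\pm4/g_i(q)$. It remains to choose the finitely many numbers $g_i(q)$ algebraically independent.
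\end{proof}

\section{Summary and outlook}

Belabbas records the minima selected by each maximum in a \emph{max-min graph}, in which maxima have degree at most two. Theorem~\ref{th:orth} extends this graph to flows with arbitrary saddle connections, provided the rates are independent. The sharp degree bound becomes $2^n$, and the edge probabilities are multiples of $2^{-n}$. Theorem~\ref{th:osc} shows that for $n\geq3$ these limiting probabilities do not exist for all smooth Morse functions. Theorem~\ref{th:tower} shows that, even among polynomials on $\R^4$ that select two minima, no fixed number of exponentials bounds $1/\delta$ in terms of $1/\varepsilon$.

We have not proved an upper bound on the height of the tower for general polynomials, and our construction of towers needs four variables.

\medskip
\noindent\textbf{Open problem:} for Morse polynomials of given degree on $\R^n$, how many iterated logarithms can occur in the rate of convergence of $\pi_\delta$? For $n=3$, is this number bounded independently of the degree?

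\section{Appendix}

\begin{lemma}\label{lem:interp}
Jets of orders $k_1,\dots,k_J$ at distinct points of $\R^2$ can be interpolated by a polynomial of degree at most $\sum_j(k_j+1)-1$.
\end{lemma}

\begin{proof}
This is standard. By linearity, assume that only the $j$th jet is non-zero. For $i\neq j$, let $L_i$ be an affine function vanishing at the $i$th point but not at the $j$th. Multiply $\prod_{i\neq j}L_i^{k_i+1}$ by the polynomial of degree at most $k_j$ that produces the required jet.
\end{proof}

\begin{lemma}\label{lem:morse}
For almost every sufficiently small $\ell=(\ell_1,\dots,\ell_d)$, the polynomial $F$ of Section~\ref{sec:tower} is coercive and Morse, and $m_\pm,m'_\pm$ are minima.
\end{lemma}

\begin{proof}
We have $F\geq f-\frac12\sum_ia_i^2+\frac18\sum_iy_i^4$. The degree of $(a_i^0)^2$ is at most $8k+8<12k+6$, and that of $(\Omega\ell_i)^2$ is at most $8k+10\leq12k+6$. So $F$ is coercive for small $\ell$.

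Consider first the critical points with $\Omega(w)=0$. If $w\neq o$, the vectors $\nabla a_i(w)$ lie in a common open half-plane. Hence $\nabla_wF=0$ forces $y=0$, and $(w,0)$ is non-degenerate because all $a_i(w)\neq0$. If $w=o$, then $y$ is a critical point of $Q(y)-\frac12\sum_ib_iy_i^2$. These points have $y_i=0$ for $i\geq3$, and
\[
(y_1^2,y_2^2)\in\big\{(0,0),\ (3,0),\ (0,1),\ (\tfrac1{15},\tfrac{11}{15})\big\}.
\]
In the first three cases, the Hessian in $(y_1,y_2)$ has eigenvalues $(-3,-1)$, $(6,11)$ and $(1,2)$. In the last, it has determinant $-60y_1^2y_2^2\neq0$. The full Hessian is block diagonal, and its remaining blocks are an identity matrix and $\operatorname{Hess}f(o)+O(|\ell|)$. So for small $\ell$ these points are non-degenerate, and $m_\pm,m'_\pm$ are minima.

For the other critical points, write $\partial_{y_i}F=y_iE_i$, where $E_i$ is $-a_i(w)$ plus a polynomial in $y$. For $S\subset\{1,\dots,d\}$, let $M_S$ be the manifold on which $\Omega(w)\neq0$ and $y_i\neq0$ exactly for $i\in S$. At a critical point in $M_S$, the Hessian of $F$ is the direct sum of the Hessian of $F|_{M_S}$ and the numbers $E_j$, $j\notin S$. Where $\Omega(w)\neq0$, the parameters $\ell$ move the values and gradients of all the $a_i$ at $w$ independently.

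If $S$ is empty, $F|_{M_S}=f$ is Morse, and for almost every $\ell$ no $a_j$ vanishes at one of its finitely many critical points. If $S$ is not empty, the map $(x,\ell)\mapsto(\nabla_wF,E_1,\dots,E_d)$, with $x\in M_S$, is a submersion. By parametric transversality~\cite{Hir}, for almost every $\ell$, zero is a regular value of $(\nabla_wF,(E_i)_{i\in S'})$ on $M_S$ for every $S'\supset S$. The case $S'=S$ shows that $F|_{M_S}$ is Morse. The case $S'=S\cup\{j\}$ shows, by counting dimensions, that $E_j\neq0$ at its critical points for $j\notin S$.
\end{proof}

\end{document}
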